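\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{{\tt dist}}
\newcommand{\Gap}{{\tt Gap}}
\newcommand{\Hd}{\mathcal{H}_{\tt dict}}
\newcommand{\Hs}{\mathcal{H}_{\tt sub}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Settling the Sample Complexity of Sparse Dictionaries\\ \& Subspace Clustering via Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse dictionary learning and subspace clustering both approximate data by a union of low-dimensional subspaces. The number of samples that makes their training loss reliable has not been determined. For dictionaries with $k$ atoms and sparsity-level $s$, the standard bounds assume well-conditioned atoms or bounded coefficients, and they grow with the ambient dimension or with $k^2$. For clustering with $k$ subspaces of dimension $s$ under a general power of the distance, the known bounds leave a gap between $ks$ and $ks^2$. This paper answers both questions up to logarithmic factors, by compressing the data with a Gaussian matrix and counting models after compression. Uniform convergence to accuracy $\epsilon$ takes $\widetilde{\Theta}(ks^2/\epsilon^2)$ samples for sparse dictionaries and $\widetilde{\Theta}(ks/\epsilon^2)$ samples for subspace clustering. Neither upper bound depends on the dimension or on any conditioning. For dictionaries, the worst-case generalization gap on $n$ samples is $s\sqrt{k\log(ek/s)/n}$ up to a constant factor, once $\log^4 n\lesssim s\le k/2$ and this quantity is below one.
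\end{abstract}

\section{Introduction}\label{sec:intro}

Unions of subspaces are among the basic models for high-dimensional data. Given samples $\bm{y}^1,\ldots,\bm{y}^n$ drawn i.i.d.\ from a distribution $\mathcal{D}$ on the unit ball of $\R^K$, one selects a model whose reconstruction error $h$ has a small training loss, and hopes for a small population loss. For a power $p\ge1$, these losses are
\[
\widehat{\mathcal{L}}_n(h):=\frac1n\sum_{i=1}^n h(\bm{y}^i)^p
\qquad\text{and}\qquad
\mathcal{L}(h):=\E_{\bm{y}\sim\mathcal{D}}[h(\bm{y})^p].
\]
The choice $p=2$ is least squares, and $p=1$ is its usual robust alternative. We study two classes of models:
\begin{align*}
\Hd&:=\Big\{h_{\bm{D}}(\bm{y})=\min_{\|\bm{a}\|_0\le s}\|\bm{y}-\bm{D}\bm{a}\|_2 ~\Big|~ \bm{D}\in\R^{K\times k}\Big\},\\
\Hs&:=\Big\{h_{U}(\bm{y})=\min_{c\in[k]}\dist(\bm{y},U_c) ~\Big|~ U_1,\ldots,U_k \text{ subspaces of dimension at most } s\Big\}.
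\end{align*}
The first is \emph{sparse dictionary learning} with $s\le k$, the objective behind K-SVD~\cite{aharon}. The second is \emph{subspace clustering}. As in \cite{maurer,vainsencher,gribonval}, sample complexity refers to the number of samples that makes the generalization gap
\[
\Gap_n(\mathcal{H},\mathcal{D}):=\E\Big[\sup_{h\in\mathcal{H}}\big|\mathcal{L}(h)-\widehat{\mathcal{L}}_n(h)\big|\Big]
\]
small for every $\mathcal{D}$. The expected excess loss of empirical risk minimization is at most twice this gap.

Two obstacles have stood in the way of sharp bounds.
$\mathbf{1}$. The error $h_{\bm{D}}$ is discontinuous in $\bm{D}$, because nearly dependent atoms can span an arbitrary new direction. A net of dictionaries therefore does not give a net of losses.
$\mathbf{2}$. The squared distance to a subspace is linear in its projection matrix, but the distance itself is not, and the square root magnifies errors near the subspace.
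This leads to the following question:
\begin{center}
\emph{How many samples do these two models need when nothing is assumed about\\ the ambient dimension or the conditioning of the model?}
\end{center}

Our answer starts from the output compression of Li, Chen and Wang~\cite{shore}. They multiply the outputs of a regression problem by a Gaussian matrix $\bm{\Phi}$. Unitary invariance shows that the training loss hardly grows, and the restricted isometry property (RIP) shows that about $\delta^{-2}s\log K$ rows retain every $s$-sparse output. In their problem the sparsifying basis is known, and compression saves computation. Here the basis is learned, and we use compression only in the analysis. The error $h(\bm{y})$ is the residual of a sparse regression with output $\bm{y}$, so it survives compression, and compressed models are few enough to count.

\subsection{Contributions and Paper Organization}

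Write $\Lambda:=s\log(ek/s)$, so that $\binom ks\le e^{\Lambda}$. For every fixed $p\ge1$, we obtain three results.

$\mathbf{1}.$ For arbitrary sparse dictionaries in any dimension, the gap is $O\big(\sqrt{ks/n}\,(\sqrt{\Lambda}+\log^2n)\big)$. To our knowledge, this is the first dimension-free sample bound that is nearly linear in the number of atoms, even for well-conditioned dictionaries.

$\mathbf{2}.$ The leading term $\sqrt{ks\Lambda/n}$ is necessary, already in dimension $O(s+\log k)$. A dictionary can thus need far more samples than it has entries. In particular, the conditioning assumptions in \cite{vainsencher,gribonval} cannot be removed from their $\widetilde{O}(\sqrt{Kk/n})$ bounds.

$\mathbf{3}.$ For subspace clustering, the gap is $O\big(\sqrt{ks/n}\,\min\{\log^2n,\sqrt k\}\big)$. This improves the bound $\widetilde{O}(\sqrt{ks^2/n})$ of Bucarelli, Larsen, Schwiegelshohn and Toftrup~\cite{bucarelli}. It is tight up to the last factor, and hence up to a constant when $k$ is fixed.

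Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:main} describes the method and states the theorems, and Section~\ref{sec:conc} lists what remains open. The proofs are in the appendix.

\paragraph{Notation.} We write $[n]:=\{1,\ldots,n\}$ and use bold letters for vectors and matrices. The number of nonzero components of $\bm{a}$ is $\|\bm{a}\|_0$, and $\bm{a}$ is $s$-sparse if $\|\bm{a}\|_0\le s$. The columns of $\bm{D}$ indexed by $S$ form $\bm{D}_S$. The standard basis vectors are $\bm{e}_i$, and $\bm{P}_U$ is the orthogonal projection onto $U$. The norm of a standard Gaussian vector in $\R^r$ is denoted by $\chi_r$. The symbols $C$, $c$, $\lesssim$ and $\gtrsim$ involve universal positive constants only, while $\widetilde{O}$ and $\widetilde{\Theta}$ hide logarithms of $k,s,n,1/\epsilon$.

\section{Literature Review}\label{sec:lit}

\textbf{Dictionary part.} Maurer and Pontil~\cite{maurer} prove dimension-free bounds when the coefficient vectors lie in a bounded set. Their sample bounds are at least quadratic in $k$ and grow with the size of the coefficients. Vainsencher, Mannor and Bruckstein~\cite{vainsencher} obtain the rate $\widetilde{O}(\sqrt{Kk/n})$. For $s$-sparse coefficients they assume incoherence, and they observe that the error is not Lipschitz in the dictionary without such an assumption. Gribonval et al.~\cite{gribonval} extend this rate to many matrix factorizations, and assume a lower RIP bound in the $s$-sparse case. Generic parameter counting~\cite{goldberg} avoids conditioning, but gives $\widetilde{O}(\sqrt{Kks/n})$. \emph{We remove the dimension and the conditioning together, and prove a matching lower bound.}

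\textbf{Clustering part.} Fefferman, Mitter and Narayanan~\cite{fefferman} prove the rate $\widetilde{O}(\sqrt{ks/n})$ for $p=2$. Bucarelli et al.~\cite{bucarelli} show that $\Omega(\sqrt{ks/n})$ is necessary for $p=2$, and prove $\widetilde{O}(\sqrt{ks^2/n})$ for other powers. They point to difficulties with Johnson--Lindenstrauss embeddings and use a different dimension reduction. For a single subspace, Woodruff and Yasuda~\cite{wy1,wy2} construct coresets by importance sampling. The first of these works also uses a Gaussian embedding to replace Euclidean norms by scalar ones. \emph{We show that the rate known for $p=2$ holds for every $p\ge1$ and every $k$.}

\textbf{Specific tools.} Compression of sparse outputs goes back to Hsu et al.~\cite{hsu} and is developed in \cite{shore}. Random projections are used to bound sample complexity in \cite{arriaga,fefferman}, and to preserve clustering costs on a fixed data set in \cite{mmr,cw}. Our factorization of a dictionary is a barycentric spanner~\cite{awerbuch}, and our counting uses Warren's theorem~\cite{warren,goldberg}. The lower bound adapts bit extraction from neural networks~\cite{bartlett}, with a sparsity budget that enforces discrete choices as in hardness proofs~\cite{natarajan}. \emph{The new steps are to confine all ill-conditioning to $ks$ real parameters, to compress subspaces to small codimension, and to perform bit extraction inside a sparse regression.}

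\section{Main Results}\label{sec:main}

\subsection{Two-Stage Framework}\label{sec:framework}

Fix the samples, and identify each $h$ with the vector $(h(\bm{y}^1),\ldots,h(\bm{y}^n))\in[0,1]^n$. Throughout, $\bm{\Phi}$ has $m$ rows and i.i.d.\ $\mathcal{N}(0,1/m)$ components.

\begin{definition}
A subset of $\R^n$ is \textbf{$\delta$-separated} if any two of its members are at $\ell_\infty$-distance greater than $\delta$. The packing number $\mathcal{P}(\mathcal{H},\delta)$ is the largest size of a $\delta$-separated subset of $\mathcal{H}$.
\end{definition}

\textbf{Compression stage.} A matrix with few rows cannot preserve the errors of all models at once. For counting, however, it is enough to preserve half of a packing.

\begin{lemma}\label{lem:transfer}
Let $\mathcal{V}\subset\R^n$ be finite and $\delta$-separated, and let $\mathcal{C}(\bm{\Phi})\subset\R^n$ be a set that depends on $\bm{\Phi}$. Suppose that each $\bm{v}\in\mathcal{V}$ is, with probability at least $1/2$, within $\ell_\infty$-distance $\delta/4$ of a member of $\mathcal{C}(\bm{\Phi})$. Then $|\mathcal{V}|\le2\sup_{\bm{\Phi}}\mathcal{P}(\mathcal{C}(\bm{\Phi}),\delta/2)$.
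\end{lemma}

\textbf{Counting stage.} Counting all parameters of a compressed model is wasteful. For dictionaries, the next lemma separates a part that can be rounded from a part with only $ks$ real parameters.

\begin{lemma}\label{lem:factor}
Every $\bm{D}\in\R^{K\times k}$ of rank $k$ can be written as $\bm{D}=\bm{E}\bm{W}^{-1}$, where the columns of $\bm{W}\in\R^{k\times k}$ are $s$-sparse, the columns of $\bm{E}$ have norm at most one, and
\[
\|\bm{W}^{-1}\bm{a}\|_\infty\le\|\bm{D}\bm{a}\|_2\qquad\text{for every $s$-sparse }\bm{a}.
\]
\end{lemma}

For subspaces, an RIP embedding needs about $s/\delta^2$ rows and leaves about $s^2/\delta^2$ parameters per subspace. We instead allow $\bm{\Phi}$ to distort the subspace itself badly. Unitary invariance still gives the exact law of the residual.

\begin{lemma}\label{lem:chi}
Let $m=s+r$ with $r\ge1$, and set $\bm{\Psi}:=\sqrt{m/r}\,\bm{\Phi}$. For a fixed vector $\bm{y}$ and a fixed $s$-dimensional subspace $U$, the variable $\dist(\bm{\Psi}\bm{y},\bm{\Psi}U)$ has the law of $\dist(\bm{y},U)\cdot\chi_r/\sqrt r$.
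\end{lemma}

Accuracy $\delta$ on all samples needs only $r\approx\delta^{-2}\log n$, and an $s$-dimensional subspace of $\R^{s+r}$ has only $sr$ parameters. The three lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Worst-Case Analysis for Arbitrary Samples}

The first theorem bounds the packing numbers of both classes.

\begin{theorem}\label{thm:packing}
Let $n\ge\max\{2,ks\}$ and $\delta\in[n^{-1/2},1]$. For any $K$ and any $n$ points in the unit ball of $\R^K$,
\[
\log\mathcal{P}(\Hd,\delta)\lesssim ks\Lambda+\frac{ks\log^2n}{\delta^2}
\qquad\text{and}\qquad
\log\mathcal{P}(\Hs,\delta)\lesssim\frac{ks\log^2n}{\delta^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:packing}. The term $ks\Lambda$ charges about $\Lambda$ bits to each nonzero component of $\bm{W}$, whatever the accuracy $\delta$. The second theorem shows that a dictionary can store this many bits, and that each one can be read with a constant margin.

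\begin{theorem}\label{thm:shatter}
Let $16\le s\le k/2$ and $K\ge C(s+\log k)$. There is a set $\mathcal{Y}$ of $N\gtrsim ks\Lambda$ unit vectors in $\R^K$ with the following property. For every $T\subseteq\mathcal{Y}$ and every $\gamma>0$, some $\bm{D}\in\R^{K\times k}$ with unit columns satisfies
\[
h_{\bm{D}}(\bm{y})\le\gamma\quad\text{for }\bm{y}\in T,
\qquad
h_{\bm{D}}(\bm{y})\ge1/5\quad\text{for }\bm{y}\in\mathcal{Y}\setminus T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:shatter}. About $k$ atoms each store about $s$ integers of about $\Lambda$ bits, and each point of $\mathcal{Y}$ is the address of one bit. An $s$-sparse representation of that point has to select the addressed integer and spell out its digits. It exists only if the addressed bit equals one.

\subsection{Generalization Error Bounds for IID Samples}

We now turn to random samples, beginning with the upper bounds.

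\begin{theorem}\label{thm:upper}
For any $p\ge1$, any $n\ge2$, any $K$ and any distribution $\mathcal{D}$ on the unit ball of $\R^K$,
\begin{align*}
\Gap_n(\Hd,\mathcal{D})&\lesssim p\sqrt{\frac{ks}{n}}\,\big(\sqrt{\Lambda}+\log^2n\big),\\
\Gap_n(\Hs,\mathcal{D})&\lesssim p\sqrt{\frac{ks}{n}}\,\min\big\{\log^2n,\sqrt k\big\}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Since the losses lie in $[0,1]$, McDiarmid's inequality gives the same bounds with probability $1-\tau$ after adding $\sqrt{\log(1/\tau)/(2n)}$.

\begin{remark}\label{rem:conditioned}
Suppose we admit only dictionaries with unit columns such that $\|\bm{D}\bm{a}\|_2\ge\kappa\|\bm{a}\|_2$ for all $s$-sparse $\bm{a}$. Then the term $\sqrt\Lambda$ disappears, and the gap is
\[
O\Big(p\sqrt{ks/n}\;\log^{3/2}n\;\log^{1/2}(n/\kappa)\Big)
\]
(see the end of Appendix~\ref{app:upper}). Up to logarithms, this replaces the dimension $K$ in the bounds of \cite{vainsencher,gribonval} by $s$.
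\end{remark}

The last theorem gives the lower bounds.

\begin{theorem}\label{thm:lower}
Let $p\ge1$ and $n\ge1$.

(Dictionaries). If $16\le s\le k/2$ and $K\ge C(s+\log k)$, there is a distribution $\mathcal{D}$ with
\[
\Gap_n(\Hd,\mathcal{D})\gtrsim5^{-p}\min\big\{1,\sqrt{ks\Lambda/n}\big\}.
\]
For this distribution $\inf_{\bm{D}}\mathcal{L}(h_{\bm{D}})=0$. Yet if $n\le c\,ks\Lambda$, every sample admits dictionaries with arbitrarily small training loss and population loss at least $5^{-p}/2$.

(Subspaces). If $K\ge2ks$, there is a distribution $\mathcal{D}$ with $\Gap_n(\Hs,\mathcal{D})\gtrsim\min\{1,\sqrt{ks/n}\}$. If moreover $p\le2$, then for every learning rule with output $\widehat h\in\Hs$ there is a distribution with
\[
\E[\mathcal{L}(\widehat h)]-\inf_{h\in\Hs}\mathcal{L}(h)\gtrsim\min\big\{1,\sqrt{ks/n}\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The final statement is due to \cite{bucarelli} for $p=2$, and its extension to $p<2$ is routine.

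\begin{remark}
For fixed $p$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the sample complexities $\widetilde{\Theta}(ks^2/\epsilon^2)$ for dictionaries with $16\le s\le k/2$, and $\widetilde{\Theta}(ks/\epsilon^2)$ for subspaces. The dictionary bounds agree up to a constant whenever $\Lambda\gtrsim\log^4n$. When $s\ge\log k$, the lower bound applies with $K=O(s)$, where it exceeds $\sqrt{Kk/n}$ by a factor of order $\sqrt\Lambda$ for all $n\ge ks\Lambda$.
\end{remark}

\section{Conclusion and Future Directions}\label{sec:conc}

Compressing the data and counting the compressed models determines the uniform convergence rates of sparse dictionary learning and subspace clustering, within a factor $O(\log^2n)$ for fixed $p$. The rates involve neither the ambient dimension nor the conditioning of the model.

Three questions remain. The first is whether the factor $\log^2n$ can be replaced by a power of $\log k$. The second concerns other learning rules for dictionaries. Our lower bound applies to uniform convergence and to near-minimizers of the training loss, so a suitably regularized rule might need fewer than $ks^2$ samples. The third is whether the lower bound against all learning rules for subspace clustering extends to $p>2$.

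\appendix
\section{Appendix}

The published results used below are stated as (F1)--(F4) in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:packing}}\label{app:packing}

\begin{proof}
The assumptions give $\log k,\ \log s,\ \log(1/\delta)\le\log n$. For dictionaries they also give $s\le\Lambda\lesssim s\log n$.

\emph{We first treat dictionaries.} Let $\mathcal{V}\subset\Hd$ be $\delta$-separated. It is finite, since it lies in $[0,1]^n$.

\paragraph{Step-1.} \emph{We reduce to dictionaries of rank $k$.} Append $k$ zero coordinates to each sample, and append the rows $\eta\bm{I}_k$ to each dictionary. The squared error at $\bm{y}$ becomes
\[
\min_{\|\bm{a}\|_0\le s}\ \|\bm{y}-\bm{D}\bm{a}\|_2^2+\eta^2\|\bm{a}\|_2^2,
\]
which tends to $h_{\bm{D}}(\bm{y})^2$ as $\eta\to0$. Separation is a strict inequality, so it persists for small $\eta>0$. The claimed bound does not involve $K$, so we may assume that every dictionary in $\mathcal{V}$ has rank $k$.

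\paragraph{Step-2.} \emph{We compress and round.} Set $\beta:=\delta/12$ and $m:=\lceil C(\Lambda+\log n)/\beta^2\rceil$. By (F2), the ball of radius $2$ in $\R^m$ has a $(\beta/k)$-net $\mathcal{M}$ with $|\mathcal{M}|\le(1+4k/\beta)^m$. Let $\mathcal{C}(\bm{\Phi})$ consist of the vectors $(h_{\widetilde{\bm{D}}}(\bm{\Phi}\bm{y}^i))_{i\in[n]}$ for all $\widetilde{\bm{D}}=\widetilde{\bm{E}}\bm{W}^{-1}$ such that
\begin{itemize}
\item the columns of $\widetilde{\bm{E}}\in\R^{m\times k}$ lie in $\mathcal{M}$;
\item $\bm{W}$ is invertible and has $s$-sparse columns;
\item any $s$ columns of $\widetilde{\bm{D}}$ are linearly independent.
\end{itemize}

Fix a dictionary $\bm{D}=\bm{E}\bm{W}^{-1}$ from $\mathcal{V}$, factored as in Lemma~\ref{lem:factor}. There are at most $ne^\Lambda$ subspaces $\mathrm{span}(\bm{y}^i,\bm{D}_S)$ with $|S|=s$, each of dimension at most $s+1$. By (F1) and a union bound, with probability at least $1/2$ every vector $\bm{v}$ in any of them satisfies
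\begin{equation}\label{eq:rip}
\big|\|\bm{\Phi}\bm{v}\|_2-\|\bm{v}\|_2\big|\le\beta\|\bm{v}\|_2.
\end{equation}
Assume this event. Each column of $\bm{E}=\bm{D}\bm{W}$ lies in one of these subspaces, so the columns of $\bm{\Phi}\bm{E}$ have norm at most $2$. Round them to $\mathcal{M}$ to obtain $\widetilde{\bm{E}}$, and set $\widetilde{\bm{D}}:=\widetilde{\bm{E}}\bm{W}^{-1}$. For every $s$-sparse $\bm{a}$, Lemma~\ref{lem:factor} gives
\begin{equation}\label{eq:round}
\|(\widetilde{\bm{D}}-\bm{\Phi}\bm{D})\bm{a}\|_2
=\|(\widetilde{\bm{E}}-\bm{\Phi}\bm{E})\bm{W}^{-1}\bm{a}\|_2
\le\frac\beta k\|\bm{W}^{-1}\bm{a}\|_1\le\beta\|\bm{D}\bm{a}\|_2.
\end{equation}
In particular $\|\widetilde{\bm{D}}\bm{a}\|_2\ge(1-2\beta)\|\bm{D}\bm{a}\|_2$, so any $s$ columns of $\widetilde{\bm{D}}$ are independent. Since $\|\bm{D}\bm{a}\|_2\le1+\|\bm{y}^i-\bm{D}\bm{a}\|_2$, inequalities \eqref{eq:rip} and \eqref{eq:round} also give
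\[
(1-2\beta)\|\bm{y}^i-\bm{D}\bm{a}\|_2-\beta
\le\|\bm{\Phi}\bm{y}^i-\widetilde{\bm{D}}\bm{a}\|_2
\le(1+2\beta)\|\bm{y}^i-\bm{D}\bm{a}\|_2+\beta.
\]
Minimizing over $s$-sparse $\bm{a}$ and using $h_{\bm{D}}(\bm{y}^i)\le1$, we get $|h_{\widetilde{\bm{D}}}(\bm{\Phi}\bm{y}^i)-h_{\bm{D}}(\bm{y}^i)|\le3\beta=\delta/4$ for all $i$. Hence Lemma~\ref{lem:transfer} applies.

\paragraph{Step-3.} \emph{We count the compressed dictionaries.} Fix $\bm{\Phi}$. The approximants of Step-2 lie in $[0,2]^n$, so we may discard all other members of $\mathcal{C}(\bm{\Phi})$. Let $\Theta$ be the set of multiples of $\delta/2$ in $[0,2]$, so $|\Theta|\le5/\delta$. Members of a $\delta/2$-separated subset of $\mathcal{C}(\bm{\Phi})$ have distinct patterns
\begin{equation}\label{eq:pattern}
\big(\mathbb{I}\{h_{\widetilde{\bm{D}}}(\bm{\Phi}\bm{y}^i)>\theta\}\big)_{i\in[n],\,\theta\in\Theta}.
\end{equation}
Fix $\widetilde{\bm{E}}$, and for each column of $\bm{W}$ fix $s$ positions containing its support. There are at most $|\mathcal{M}|^ke^{k\Lambda}$ such choices, and each leaves $ks$ real variables.

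The matrix $\bm{F}:=\widetilde{\bm{E}}\,\mathrm{adj}(\bm{W})$ is a nonzero multiple of $\widetilde{\bm{D}}$, and its components are polynomials of degree less than $k$ in these variables. Write $\Gamma(\bm{B}):=\det(\bm{B}^\top\bm{B})$. For $|S|=s$ we have $\Gamma(\bm{F}_S)>0$, and therefore
\[
\dist\big(\bm{\Phi}\bm{y}^i,\mathrm{span}(\bm{F}_S)\big)>\theta
\iff
\Gamma\big([\bm{F}_S\,|\,\bm{\Phi}\bm{y}^i]\big)-\theta^2\,\Gamma(\bm{F}_S)>0.
\]
So \eqref{eq:pattern} is determined by the signs of $R=n\binom ks|\Theta|$ polynomials of degree at most $2ks$, where $ks\le R\le5ne^\Lambda/\delta$. By (F3), it takes at most $(16eR)^{ks}$ values. Lemma~\ref{lem:transfer} now yields
\[
\log|\mathcal{V}|\le\log2+km\log(1+4k/\beta)+k\Lambda+ks\log(16eR)
\lesssim ks\Lambda+\frac{ks\log^2n}{\delta^2}.
\]

\emph{We next treat subspaces.} Let $\mathcal{V}\subset\Hs$ be $\delta$-separated. By adding new coordinates orthogonal to the samples, we may assume that every subspace has dimension exactly $s$.

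\paragraph{Step-1'.} \emph{We compress.} Set $r:=\lceil C\delta^{-2}\log n\rceil$ and $m:=s+r$, and let $\bm{\Psi}$ be as in Lemma~\ref{lem:chi}. Fix a model $(U_1,\ldots,U_k)$ from $\mathcal{V}$. By Lemma~\ref{lem:chi}, (F1) and a union bound over $kn+n$ events, with probability at least $1/2$ we have, for all $i$ and $c$,
\[
\big|\dist(\bm{\Psi}\bm{y}^i,\bm{\Psi}U_c)-\dist(\bm{y}^i,U_c)\big|\le\frac\delta8
\qquad\text{and}\qquad
\|\bm{\Psi}\bm{y}^i\|_2\le2\sqrt{m/r}\le2\sqrt{s+1}.
\]

\paragraph{Step-2'.} \emph{We count.} Set $\eta:=\delta/(16\sqrt{s+1})$, and take the $\eta$-net of $s$-dimensional subspaces of $\R^m$ from (F2). Almost surely each $\bm{\Psi}U_c$ has dimension $s$. Replacing it by a nearest member of the net changes its distance to $\bm{\Psi}\bm{y}^i$ by at most $\eta\|\bm{\Psi}\bm{y}^i\|_2\le\delta/8$. Hence Lemma~\ref{lem:transfer} applies to the set of vectors $(\min_c\dist(\bm{\Psi}\bm{y}^i,V_c))_{i\in[n]}$ with $V_1,\ldots,V_k$ in the net. This gives
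\[
\log|\mathcal{V}|\le\log2+ksr\log(C/\eta)\lesssim\frac{ks\log^2n}{\delta^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shatter}}\label{app:shatter}

\begin{proof}
Set
\[
A:=\lfloor k/4\rfloor,\qquad b:=\lfloor s/16\rfloor,\qquad \ell:=\lfloor\log_4(4k/s)\rfloor,\qquad q:=2^\ell.
\]
Then $b,\ell\ge1$ and $N:=Ab^2\ell\gtrsim ks\Lambda$.

\paragraph{Step-1.} \emph{We define the points.} Choose unit vectors $\bm{c}_1,\ldots,\bm{c}_A$ in dimension $O(s+\log k)$ such that distinct ones have inner product at most $1/2$ in absolute value, and any $s$ or fewer are linearly independent. Independent uniform unit vectors have both properties with positive probability. By linear independence, there is a finite $B$ with
\begin{equation}\label{eq:B}
\|\bm{u}\|_1\le B\,\Big\|\sum_\alpha u_\alpha\bm{c}_\alpha\Big\|_2\qquad\text{for every $s$-sparse }\bm{u}\in\R^A.
\end{equation}
For each address $(\alpha,i,t,j)\in[A]\times[b]\times[b]\times[\ell]$, define a vector with five blocks,
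\[
\bm{x}_{\alpha itj}:=(1,\ \bm{c}_\alpha,\ \bm{e}_i,\ \bm{e}_t,\ \bm{e}_j).
\]
Let $\mathcal{Y}$ consist of the $N$ unit vectors $\bm{x}_{\alpha itj}/\sqrt5$, padded with at least $s$ zero coordinates. This needs only $O(s+\log k)$ dimensions.

Given $T\subseteq\mathcal{Y}$, let $\omega_{\alpha it}\in\{0,\ldots,q-1\}$ be the integer whose $j$-th bit is one exactly when the point with address $(\alpha,i,t,j)$ lies in $T$. Put
\[
\mu_{\alpha i}:=\sum_{t=1}^bq^{t-1}\omega_{\alpha it}<q^b,
\]
and fix $\eta>0$ with $\eta q^b\le\min\{\gamma,1/(3B)\}$.

\paragraph{Step-2.} \emph{We define the coefficients and two linear maps.} The coefficient vector $\bm{a}$ is divided into exactly $s$ groups:
\begin{itemize}
\item one \emph{memory} group $(u_\alpha)_{\alpha\in[A]}$, whose sum we denote by $\bar u$;
\item for each $i\in[b]$, a \emph{switch} group $(v_i,v_i')$;
\item for each $t\in[b]$, a \emph{digit} group $(w_{t\omega j})$, indexed by the pairs $(\omega,j)$ with $0\le\omega<q$ and $0\le j\le\ell$ such that $j=0$ or the $j$-th bit of $\omega$ is one;
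\item $s-1-2b$ \emph{padding} groups, each with a single coefficient $z_l$.
\end{itemize}
Since $q(\ell+1)\le4^\ell\le4k/s$, the number of coefficients is at most $A+s+bq(\ell+1)\le k$. Let $\bm{M}\bm{a}=\bm{0}$ denote the following $s$ linear equations:
\begin{align}
v_i+v_i'&=\bar u+\eta\sum_\alpha\mu_{\alpha i}u_\alpha&&\text{for each }i,\label{eq:c1}\\
\sum_{\omega,j}w_{t\omega j}&=\bar u,\qquad z_l=\bar u&&\text{for each }t\text{ and }l,\label{eq:c2}\\
\sum_iv_i&=\bar u+\eta\sum_{t,\omega,j}q^{t-1}\omega\,w_{t\omega j}.\label{eq:c3}
\end{align}
Define the output map, with the same five blocks as the points, by
\[
\bm{O}\bm{a}:=\Big(\bar u,\ \ \sum_\alpha u_\alpha\bm{c}_\alpha,\ \ \sum_iv_i\bm{e}_i,\ \ \sum_{t,\omega,\,j\ge1}w_{t\omega j}\bm{e}_t,\ \ \sum_{t,\omega,\,j\ge1}w_{t\omega j}\bm{e}_j\Big).
\]
Call $\bm{a}$ \emph{feasible} if it is $s$-sparse and $\bm{M}\bm{a}=\bm{0}$. For the next two steps, fix an address $(\alpha,i,t,j)$ and write $\bm{x}:=\bm{x}_{\alpha itj}$.

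\paragraph{Step-3.} \emph{If the addressed point lies in $T$, some feasible $\bm{a}$ has $\|\bm{O}\bm{a}-\bm{x}\|_2\le\gamma$.} Use the following nonzero coefficients:
\begin{itemize}
\item $u_\alpha=1$, and $z_l=1$ for all $l$;
\item $v_i=1+\eta\mu_{\alpha i}$, and $v'_{i'}=1+\eta\mu_{\alpha i'}$ for $i'\ne i$;
\item $w_{t,\omega_{\alpha it},j}=1$, and $w_{t',\omega_{\alpha it'},0}=1$ for $t'\ne t$.
\end{itemize}
The coefficient $w_{t,\omega_{\alpha it},j}$ exists because the addressed bit is one. Each group has one nonzero coefficient, and \eqref{eq:c1}--\eqref{eq:c3} hold. The output differs from $\bm{x}$ only in the third block, by $\eta\mu_{\alpha i}\le\gamma$.

\paragraph{Step-4.} \emph{If some feasible $\bm{a}$ has $\|\bm{O}\bm{a}-\bm{x}\|_2<1/2$, the addressed point lies in $T$.} The first block gives $\bar u>1/2$. The second block and \eqref{eq:B} give $\|\bm{u}\|_1\le3B/2$, so $\eta\,|\sum_{\alpha'}\mu_{\alpha'i'}u_{\alpha'}|\le1/2$ for every $i'$. All right-hand sides in \eqref{eq:c1} and \eqref{eq:c2} are therefore positive, and every group contains a nonzero coefficient. There are $s$ groups and $\bm{a}$ is $s$-sparse, so \emph{each group contains exactly one}. We now identify them.

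In the memory group, $\bm{u}=\bar u\bm{e}_{\alpha'}$ for some $\alpha'$. If $\alpha'\ne\alpha$, then $\|\bar u\bm{c}_{\alpha'}-\bm{c}_\alpha\|_2\ge\sqrt3/2$, which contradicts the second block. Hence $\alpha'=\alpha$.

In the switch groups, \eqref{eq:c1} shows that each $v_{i'}$ equals $0$ or $\bar u(1+\eta\mu_{\alpha i'})>1/2$. The third block then forces $v_i=\bar u(1+\eta\mu_{\alpha i})$ and $v_{i'}=0$ for $i'\ne i$.

In digit group $t'$, let $(\omega_{t'},j_{t'})$ index the nonzero coefficient, which equals $\bar u$ by \eqref{eq:c2}. Equation~\eqref{eq:c3} becomes $\mu_{\alpha i}=\sum_{t'}q^{t'-1}\omega_{t'}$. Expansions in base $q$ are unique, so $\omega_t=\omega_{\alpha it}$. The fourth block forces $j_t\ge1$ and $j_{t'}=0$ for $t'\ne t$. The fifth block is then $\bar u\bm{e}_{j_t}$, which forces $j_t=j$. Thus $(\omega_{\alpha it},j)$ is an allowed index, so the addressed bit is one.

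\paragraph{Step-5.} \emph{We turn the equations into a dictionary.} Let $\bm{D}_\lambda$ be the matrix $\bm{O}$ stacked on $\lambda\bm{M}$, where the rows of $\lambda\bm{M}$ occupy padded coordinates. For a support $S$, the squared distance from $(\bm{x},\bm{0})$ to the span of the corresponding columns is
\[
\min_{\bm{a}\in\R^S}\ \|\bm{x}-\bm{O}_S\bm{a}\|_2^2+\lambda^2\|\bm{M}_S\bm{a}\|_2^2.
\]
This value is at most the minimum of $\|\bm{x}-\bm{O}_S\bm{a}\|_2^2$ over $\ker\bm{M}_S$, and tends to that minimum as $\lambda\to\infty$. Indeed, a minimizer has $\|\bm{M}_S\bm{a}\|_2\le\|\bm{x}\|_2/\lambda$, so its component orthogonal to $\ker\bm{M}_S$ tends to zero.

There are finitely many supports and points, and $1/(2\sqrt5)>1/5$. By Steps 3 and 4, $\bm{D}_\lambda$ has the required errors for large $\lambda$. Its columns are nonzero. Normalizing them, and repeating a column until there are $k$, changes no error.
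\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
The gap is at most one, so we may assume $n\ge ks$. For fixed samples, let
\[
\mathfrak{R}(\mathcal{H}):=\E_{\bm{\sigma}}\sup_{h\in\mathcal{H}}\sum_i\sigma_ih(\bm{y}^i),
\]
where the $\sigma_i$ are independent uniform signs.

\paragraph{Step-1.} \emph{We apply chaining.} For any family of reals $(Z_h)$ and any index $h_0$, we have $\sup|Z_h|\le\sup Z_h+\sup(-Z_h)+|Z_{h_0}|$. The map $x\mapsto x^p$ is $p$-Lipschitz on $[0,1]$. Symmetrization and contraction (F4) therefore give
\begin{equation}\label{eq:sym}
\Gap_n(\mathcal{H},\mathcal{D})\le\frac{4p}{n}\,\E[\mathfrak{R}(\mathcal{H})]+\frac1{\sqrt n}.
\end{equation}
Insert Theorem~\ref{thm:packing} into the entropy integral of (F4) with lower limit $n^{-1/2}$. Since $\int_{n^{-1/2}}^1d\delta/\delta=\frac12\log n$, we obtain
\[
\mathfrak{R}(\Hd)\lesssim\sqrt{nks}\,\big(\sqrt\Lambda+\log^2n\big)
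\qquad\text{and}\qquad
\mathfrak{R}(\Hs)\lesssim\sqrt{nks}\,\log^2n.
\]
It remains to prove $\mathfrak{R}(\Hs)\lesssim k\sqrt{ns}$.

\paragraph{Step-2.} \emph{For one subspace, we compress the residual to a single coordinate.} For $\bm{g}\sim\mathcal{N}(\bm{0},\bm{I}_K)$, unitary invariance gives
\[
\dist(\bm{y},U)=\sqrt{\pi/2}\ \E_{\bm{g}}\big|\langle\bm{g}-\bm{P}_U\bm{g},\bm{y}\rangle\big|.
\]
For $\rho>0$, define the nonnegative quantity
\[
\psi_{\bm{g}}(\rho):=\sup_{\|\bm{v}\|_2\le\rho}\ \sum_i\sigma_i\Big(|\langle\bm{g}-\bm{v},\bm{y}^i\rangle|-|\langle\bm{g},\bm{y}^i\rangle|\Big).
\]
By contraction, $\E_{\bm{\sigma}}\psi_{\bm{g}}(\rho)\le\rho\,\E\|\sum_i\sigma_i\bm{y}^i\|_2\le\rho\sqrt n$. Flipping one sign changes $\psi_{\bm{g}}(\rho)$ by at most $2\rho$, so its variance is at most $n\rho^2$ by the Efron--Stein inequality. Thus $\E_{\bm{\sigma}}\psi_{\bm{g}}(\rho)^2\le2n\rho^2$.

For an integer $t\ge1$ and any $U$ of dimension at most $s$, the event $(t-1)\sqrt s\le\|\bm{P}_U\bm{g}\|_2<t\sqrt s$ has probability at most $\nu_t:=\exp(-\max\{t-2,0\}^2/2)$, by (F1). Splitting the expectation over these events and using Cauchy--Schwarz gives
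\[
\sum_i\sigma_i\big(\dist(\bm{y}^i,U)-\|\bm{y}^i\|_2\big)
\le\sqrt{\pi/2}\,\sum_{t\ge1}\sqrt{\nu_t}\,\Big(\E_{\bm{g}}\psi_{\bm{g}}(t\sqrt s)^2\Big)^{1/2}.
\]
The right-hand side does not depend on $U$. Take the supremum over $U$, then the expectation over $\bm{\sigma}$, and apply Jensen's inequality. For $k=1$ this shows $\mathfrak{R}(\Hs)\lesssim\sqrt{ns}\sum_tt\sqrt{\nu_t}\lesssim\sqrt{ns}$.

\paragraph{Step-3.} \emph{We combine $k$ subspaces.} By contraction and the identity $\min\{f,f'\}=\frac12(f+f')-\frac12|f-f'|$, the class of minima of two classes has $\mathfrak{R}$ at most the sum of theirs. Induction gives $\mathfrak{R}(\Hs)\lesssim k\sqrt{ns}$, and \eqref{eq:sym} finishes the proof.
\end{proof}

For Remark~\ref{rem:conditioned}, repeat Step-2 of Appendix~\ref{app:packing} with $\bm{W}=\bm{I}_k$, $\bm{E}=\bm{D}$ and a net of radius $\beta\kappa/\sqrt s$. Inequality~\eqref{eq:round} still holds, because $\|\bm{a}\|_1\le(\sqrt s/\kappa)\|\bm{D}\bm{a}\|_2$. No real variables remain, so the logarithm of the packing number is at most
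\[
\log2+km\log\big(1+4\sqrt s/(\beta\kappa)\big)\lesssim\delta^{-2}ks\log n\log(n/\kappa).
\]
Step-1 above then gives the stated bound.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\textbf{Step-1.} \emph{We bound the fluctuation of a uniform sample.} Let $\mathcal{D}$ be uniform on $N\ge2$ points, and let $\widehat f(\bm{y})$ be the empirical frequency of $\bm{y}$. Put
\[
\Delta:=\sum_{\bm{y}}\max\{1/N-\widehat f(\bm{y}),0\}=\frac12\sum_{\bm{y}}\big|1/N-\widehat f(\bm{y})\big|.
\]
If $n\le N$, the unseen points give $\E\Delta\ge(1-1/N)^n\ge1/4$. If $n>N$, the centered count $X$ of a point has variance $v\ge n/(2N)\ge1/2$, and $\E X^4\le3v^2+v\le5v^2$. H\"older's inequality gives $\E|X|\ge v^{3/2}/(\E X^4)^{1/2}\ge\sqrt{v/5}$. In both cases,
\begin{equation}\label{eq:tv}
\E\Delta\gtrsim\min\big\{1,\sqrt{N/n}\big\}.
\end{equation}

\paragraph{Step-2.} \emph{We fit the over-sampled points.} Let $T:=\{\bm{y}\mid\widehat f(\bm{y})>1/N\}$. For dictionaries, take $\mathcal{D}$ uniform on the set $\mathcal{Y}$ of Theorem~\ref{thm:shatter}. For $\gamma\in(0,1)$, the dictionary associated with $T$ has
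\[
\mathcal{L}(h_{\bm{D}})-\widehat{\mathcal{L}}_n(h_{\bm{D}})=\sum_{\bm{y}}\big(1/N-\widehat f(\bm{y})\big)h_{\bm{D}}(\bm{y})^p\ge5^{-p}\Delta-\gamma.
\]
Let $\gamma\to0$ and apply \eqref{eq:tv}. If $n\le N/2$, then $T$ is the set of sampled points, so this dictionary has training loss at most $\gamma$ and population loss at least $5^{-p}/2$. Applying Theorem~\ref{thm:shatter} to the whole set $\mathcal{Y}$ shows that $\inf_{\bm{D}}\mathcal{L}(h_{\bm{D}})=0$.

For subspaces, take $\mathcal{D}$ uniform on $N=ks+1$ orthonormal vectors. Then $|T|\le ks$, so some model has error $0$ on $T$ and error $1$ on the other points. Its two losses differ by $\Delta$, and \eqref{eq:tv} applies again.

\paragraph{Step-3.} \emph{We treat arbitrary learning rules for $p\le2$.} Let $N:=ks$ and $\gamma:=\min\{1/2,\sqrt{N/(8n)}\}$. Take $2N$ orthonormal vectors $\bm{y}_{i,+},\bm{y}_{i,-}$ with $i\in[N]$. For $\bm{\theta}\in\{-1,1\}^N$, let $\mathcal{D}_{\bm{\theta}}$ give mass $(1\pm\gamma\theta_i)/(2N)$ to $\bm{y}_{i,\pm}$. Covering the heavier point of each pair achieves loss $(1-\gamma)/2$.

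For any model $U$, put $\xi_{i,\pm}:=\max_c\|\bm{P}_{U_c}\bm{y}_{i,\pm}\|_2^2\in[0,1]$. These $2N$ numbers sum to at most $\sum_c\dim U_c\le N$. Since $p\le2$, we have $h_U(\bm{y}_{i,\pm})^p\ge1-\xi_{i,\pm}$. Hence the excess loss is at least
\[
\frac{\gamma}{2N}\sum_{i=1}^N\big(1-\theta_i(\xi_{i,+}-\xi_{i,-})\big).
\]
Flipping $\theta_i$ changes one sample by Kullback--Leibler divergence $\frac\gamma N\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2/N$. By Pinsker's inequality, it changes the law of the $n$ samples by at most $\sqrt{2n\gamma^2/N}\le1/2$ in total variation. For uniform $\bm{\theta}$, every learning rule therefore has $\E[\theta_i(\xi_{i,+}-\xi_{i,-})]\le1/2$. Its expected excess loss is at least $\gamma/4$ on average over $\bm{\theta}$, and hence for some $\bm{\theta}$.
\end{proof}

\subsection{Technical Lemmas}\label{app:lemmas}

\subsubsection{Proofs of the Lemmas in Section~\ref{sec:framework}}

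\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The expected number of members of $\mathcal{V}$ that have an approximant in $\mathcal{C}(\bm{\Phi})$ is at least $|\mathcal{V}|/2$. Some $\bm{\Phi}$ attains at least this number. By the triangle inequality, the approximants are $\delta/2$-separated.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Since $\bm{D}$ has rank $k$, the set $\mathcal{A}:=\{\bm{a}\mid\|\bm{a}\|_0\le s,\ \|\bm{D}\bm{a}\|_2\le1\}$ is compact and spans $\R^k$. Choose $\bm{W}$ with columns in $\mathcal{A}$ to maximize $|\det\bm{W}|$, which is then positive, and set $\bm{E}:=\bm{D}\bm{W}$. For $\bm{a}\in\mathcal{A}$, Cramer's rule expresses each component of $\bm{W}^{-1}\bm{a}$ as $\det\bm{W}'/\det\bm{W}$, where $\bm{W}'$ is $\bm{W}$ with one column replaced by $\bm{a}$. By maximality, $\|\bm{W}^{-1}\bm{a}\|_\infty\le1$. Rescaling gives the claim for every $s$-sparse $\bm{a}$.
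\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
Let $\bm{z}:=\bm{y}-\bm{P}_U\bm{y}$, so that $\dist(\bm{\Psi}\bm{y},\bm{\Psi}U)=\dist(\bm{\Psi}\bm{z},\bm{\Psi}U)$. Since $\bm{z}\perp U$, the vector $\bm{\Psi}\bm{z}\sim\mathcal{N}(\bm{0},\|\bm{z}\|_2^2\bm{I}_m/r)$ is independent of $\bm{\Psi}U$. Almost surely $\bm{\Psi}U$ has codimension $r$. The projection of $\bm{\Psi}\bm{z}$ onto its orthogonal complement therefore has norm distributed as $\|\bm{z}\|_2\,\chi_r/\sqrt r$.
\end{proof}

\subsubsection{Published Results Used in the Proofs}

\begin{description}
\item[(F1) Gaussian concentration \cite{davidson}.] Let $\bm{G}$ be an $m$-by-$d$ matrix with i.i.d.\ standard Gaussian components, where $d\le m$, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all singular values of $\bm{G}$ are within $\sqrt d+t$ of $\sqrt m$. Also, $\mathbb{P}(\chi_d\ge\sqrt d+t)\le e^{-t^2/2}$.

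\item[(F2) Nets.] A Euclidean ball of radius $\rho$ in $\R^m$ has an $\eta$-net of size at most $(1+2\rho/\eta)^m$, by volume comparison. For $\eta\in(0,1]$, the $s$-dimensional subspaces of $\R^{s+r}$ have an $\eta$-net of size at most $(C/\eta)^{sr}$ in the metric $\|\bm{P}_U-\bm{P}_V\|_{\mathrm{op}}$ \cite{szarek}.

\item[(F3) Sign patterns \cite{warren,goldberg}.] A family of $R$ real polynomials of degree at most $D\ge1$ in $d\le R$ variables takes at most $(8eDR/d)^d$ sign patterns in $\{-1,0,1\}^R$.

\item[(F4) Rademacher averages \cite{ledoux,srebro}.] For a class $\mathcal{F}$ of bounded functions, the expected supremum of the deviation between population and empirical means, in either direction, is at most $2\,\E[\mathfrak{R}(\mathcal{F})]/n$. Applying an $L$-Lipschitz function to each coordinate multiplies $\mathfrak{R}$ by at most $L$. For $\mathcal{F}\subseteq[0,1]^n$ and $\alpha\in(0,1]$,
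\[
\mathfrak{R}(\mathcal{F})\lesssim\alpha n+\sqrt n\int_\alpha^1\sqrt{\log\mathcal{P}(\mathcal{F},\delta)}\,d\delta.
\]
\end{description}

\end{document}
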